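# How Well-Conditioned Can a Bidiagonal or Condensed Reduction of the Indefinite Least Squares Problem Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study reductions $A\mapsto HAV$ of the indefinite least squares problem, where $H$ is hyperbolic, $V$ is nonsingular, and both blocks of $A$ have at least as many rows as columns. Let $A=QR$ be the thin hyperbolic QR factorization. We show that both blocks can be made bidiagonal with $\kappa(H)=O(\kappa(Q)^{1/2})$ and $\kappa(V)\le\kappa(R)^{1/2}$. We then determine what other exponents $\alpha,\beta\in(0,1)$ allow. With $n$ unknowns, the smallest semialgebraic form that can always be reached has
$$\frac{n^2}{2}\Big(1-\frac1{\lceil 1/\alpha\rceil}-\frac1{\lceil 1/\beta\rceil}\Big)+\frac n2+O_{\alpha,\beta}(1)$$
parameters. The lower bound comes from an inequality that holds for almost every orientation of $Q$ relative to $R$, for all singular values, and in the presence of a small backward error.

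**Keywords.** Indefinite least squares, hyperbolic QR factorization, bidiagonal factorization, condensed form, condition number

**AMS subject classification.** 65F20, 65F35, 15A21

## 1 Introduction

Let $A=\begin{bmatrix}A_1\\A_2\end{bmatrix}$ with $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$, and let $\Sigma=\operatorname{diag}(I_p,-I_q)$. The indefinite least squares (ILS) problem is
$$\min_x\,(Ax-b)^T\Sigma(Ax-b).\tag{1}$$
We call $A$ *admissible* if $A^T\Sigma A>0$, which is the condition for a unique minimizer. Throughout we assume $p,q\ge n$. Admissibility forces $p\ge n$. The restriction $q\ge n$ holds, for example, for total least squares problems.

A matrix $H$ is *hyperbolic* if $H^T\Sigma H=\Sigma$. If $H$ is hyperbolic and $V$ is nonsingular, the substitution $x=Vy$ turns (1) into the ILS problem with data $HAV$ and $Hb$. The letters $H$ and $V$ will always denote such matrices.

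The method of Chandrasekaran, Gu and Sayed [3] relies on a change of variables, and that of Bojanczyk, Higham and Patel [2] on a hyperbolic transformation. The backward stable method of Xu [16] uses both. It bidiagonalizes $A_1$ orthogonally and leaves $A_2$ full. It then normalizes the matrix by the bidiagonal factor and applies hyperbolic rotations. Each of these last two transformations can be arbitrarily ill-conditioned.

This suggests a question. *Can the second block be made bidiagonal as well, with better conditioned transformations? In general, how far can $A$ be condensed with given bounds on $\kappa(H)$ and $\kappa(V)$?*

The scale for such bounds comes from the thin hyperbolic QR factorization
$$A=QR,\qquad Q^T\Sigma Q=I_n,\qquad R\in\mathbb R^{n\times n}.\tag{2}$$
We do not need $R$ to be triangular. Since $R^TR=A^T\Sigma A$, every other factorization of this kind has the form $(QZ)(Z^TR)$ with $Z$ orthogonal. So the singular values of $Q$ and $R$ depend only on $A$.

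**Definition 1**

*a) A* condensed form *is a semialgebraic set $\mathcal C\subset\mathbb R^{(p+q)\times n}$. Its number of parameters is $\dim\mathcal C$.*

*b) The form $\mathcal C$ is* reachable with exponents $(\alpha,\beta)$*, where $\alpha,\beta\ge0$, if there is a constant $K$ such that for every admissible $A$ there are $H,V$ with*
$$HAV\in\mathcal C,\qquad \kappa(H)\le K\kappa(Q)^\alpha,\qquad\kappa(V)\le K\kappa(R)^\beta .$$
*The least dimension of such a form is denoted by $N(\alpha,\beta)$.*

The definition covers sparse matrices, with a pattern that may depend on $A$. It also covers products of sparse matrices and their inverses, and rank structured matrices.

**Theorem 2** *Let $p,q\ge n$.*

*a) Let $0<\alpha,\beta<1$, $j=\lceil1/\alpha\rceil$, $k=\lceil1/\beta\rceil$ and $\gamma=1-1/j-1/k$. Then*
$$\frac{\gamma n^2+n}{2}-\frac{j+k}{8}\ \le\ N(\alpha,\beta)\ \le\ \frac{\gamma n^2+n}{2}+33.$$

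*b) For $n\ge42$, the form with both blocks upper bidiagonal is reachable if and only if $\max\{\alpha,\beta\}\ge1$ or $\min\{\alpha,\beta\}\ge1/2$.*

*c) For $n\ge2$, the form with both blocks diagonal is reachable if and only if $\max\{\alpha,\beta\}\ge1$.*

So the trade-off is a staircase. At $(1/2,1/2)$ about $n/2$ parameters suffice, and raising both exponents to $0.99$ saves only a bounded number of them. Lowering either exponent below $1/2$ raises the count to at least about $n^2/12$.

The reductions start from a *standard factorization*
$$A=UQ_\theta WDY^T,\qquad Q_\theta=\begin{bmatrix}\cosh\Theta\\0_{(p-n)\times n}\\ \sinh\Theta\\0_{(q-n)\times n}\end{bmatrix}.\tag{3}$$
Here $U=\operatorname{diag}(U_1,U_2)$, with blocks of orders $p$ and $q$, and $W$ and $Y$ are orthogonal, as is $U$. Further, $\Theta=\operatorname{diag}(\theta_i)\ge0$ and $D=\operatorname{diag}(d_i)>0$. We call $W$ an *orientation* of $A$.

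**Algorithm 1.** *The input is an admissible $A$ and integers $j,k\ge2$. The output is a pair $H,V$.*

Step 1. Form a standard factorization (3).

Step 2. Cut $[\min\theta_i,\max\theta_i]$ into $j$ equal intervals, and let $\hat\theta_i$ be the midpoint of one that contains $\theta_i$. Let $G$ be the product of the hyperbolic rotations in the planes $(i,p+i)$ with angles $\hat\theta_i-\theta_i$, so that $GQ_\theta=Q_{\hat\theta}$.

Step 3. Round the numbers $\log d_i$ in the same way, with $k$ intervals, to obtain $\hat D=\operatorname{diag}(\hat d_i)$.

Step 4. Choose an orthogonal $Z$ that brings the symmetric pair $(\hat\Theta,W\hat DW^T)$ to the normal form of Section 2. Set
$$H=\operatorname{diag}(Z^T,I_{p-n},Z^T,I_{q-n})\,GU^T,\qquad V=YD^{-1}\hat DW^TZ.$$

The diagonal forms with exponents $(0,1)$ and $(1,0)$ are essentially the generalized SVD [12], used for the ILS problem in [8], and the hyperbolic SVD [11]. Non-orthogonal tridiagonal reductions of symmetric pairs are developed in [7, 15], with attention to the conditioning of the individual steps. Dimension counts are a classical obstruction to *unitary* reductions [6, 10]. Such a count does not apply directly here, because unrestricted $H$ and $V$ take all admissible matrices to a single one. We know of no earlier result on the trade-off between $\kappa(H)$ and $\kappa(V)$.

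Section 2 analyzes Algorithm 1, and Section 3 contains the lower bounds. All norms are spectral or Euclidean, and $\kappa$ is the ratio of the largest to the smallest singular value. The orthogonal group is $O(n)$.

We use the following facts about semialgebraic sets and maps ([1, Ch. 2], [4, Chs. 4 and 6]).

- Every such set is a finite union of smooth manifolds.
- Taking images or closures does not increase dimension. If all fibers of a map have dimension at most $e$, the dimension of the domain exceeds that of the image by at most $e$.
- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic equivalence relation has a semialgebraic set of representatives.

## 2 Details of the reduction

For Step 1, partition $Q$ in (2) into blocks $Q_1,Q_2$, and write an SVD of $Q_2$ as $U_2\begin{bmatrix}\sinh\Theta\\0\end{bmatrix}W_1$. Then
$$Q_1^TQ_1=I+Q_2^TQ_2=W_1^T(\cosh\Theta)^2W_1,$$
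so $Q_1=U_1\begin{bmatrix}\cosh\Theta\\0\end{bmatrix}W_1$ with $U_1$ orthogonal. An SVD $R=W_2DY^T$ now gives (3) with $W=W_1W_2$. The singular values of $Q$ are $(\cosh2\theta_i)^{1/2}\ge1$, and those of $R$ are the $d_i$. The block $S$ of Xu's normalized matrix has singular values $\tanh\theta_i$.

Put $\omega=\max\theta_i-\min\theta_i$. Since $e^x/2\le\cosh x\le e^x$ for $x\ge0$, we have $e^\omega\le\sqrt2\,\kappa(Q)$. A hyperbolic rotation with angle $\phi$ has singular values $e^{\pm\phi}$. The rotations in Step 2 act in disjoint planes and have $|\phi|\le\omega/(2j)$. Likewise, the entries of $D^{-1}\hat D$ lie between $\kappa(R)^{-1/(2k)}$ and $\kappa(R)^{1/(2k)}$. Hence
$$\kappa(H)\le e^{\omega/j}\le(\sqrt2\,\kappa(Q))^{1/j},\qquad\kappa(V)\le\kappa(R)^{1/k}.\tag{4}$$

**Proposition 3** *For fixed $j,k\ge2$, Step 4 can be arranged so that all the matrices $HAV$ lie in a condensed form of dimension at most $(\gamma n^2+n)/2+33$, where $\gamma=1-1/j-1/k$. For $j=k=2$, further orthogonal rotations within each block make both blocks upper bidiagonal.*

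**Proof.** Call a tuple $(P_1,\dots,P_j;P'_1,\dots,P'_k)$ of $r\times r$ orthogonal projectors a *system of order $r$* if $\sum P_i=\sum P'_l=I_r$. Zero projectors are allowed. The midpoints in Steps 2 and 3 form arithmetic progressions. So for some system of order $n$ and positive numbers $x_0,x_1,y_0,y_1$,
$$X:=Z^Te^{\hat\Theta}Z=\sum_{i=1}^jx_0x_1^iP_i,\qquad M:=Z^TW\hat DW^TZ=\sum_{l=1}^ky_0y_1^lP'_l .$$
Apart from zero rows, the two blocks of $HAV$ are
$$\tfrac12(X+X^{-1})M,\qquad\tfrac12(X-X^{-1})M.\tag{5}$$
The choice of $Z$ lets us apply any simultaneous orthogonal similarity to the system. The map from the system and the four scalars to (5) is semialgebraic. It therefore suffices to find a semialgebraic set of systems, of dimension at most $(\gamma n^2+n)/2+29$, that meets every similarity class.

First let $j=k=2$. By the CS decomposition, or the two subspace theorem [9], $P_1$ and $P_1'$ can be made simultaneously block diagonal with blocks of order at most two. Each pair of blocks of order two depends on one angle, so there are at most $n/2$ parameters. The matrices (5) are block diagonal in the same way. A Givens rotation from the left on each block of order two makes them upper bidiagonal.

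Now let $(j,k)\ne(2,2)$, so that $\gamma\ge1/6$. The tuples $(P_1,\dots,P_j)$ of order $r$ with ranks $r_1,\dots,r_j$ form an orbit of $O(r)$ of dimension
$$\tfrac12\Big(r^2-\sum r_i^2\Big)\le\tfrac12r^2(1-1/j).$$
So the systems of order $r$ form a set of dimension at most $(1+\gamma)r^2/2$.

Call a system *irreducible* if its projectors have no common nontrivial invariant subspace. Let $\mathcal T_r$ be a semialgebraic set of representatives for the classes of irreducible systems of order $r$. By Schur's lemma, the matrices that commute with an irreducible system form a real division algebra. By Frobenius' theorem this algebra has dimension at most 4. Its orthogonal elements lie on a sphere, so they form a set of dimension at most 3. Thus the conjugation map from $O(r)\times\mathcal T_r$ to the set of systems has fibers of dimension at most 3, and
$$\dim\mathcal T_r\le\frac{(1+\gamma)r^2}2+3-\frac{r(r-1)}2=\frac{\gamma r^2+r}{2}+3 .$$

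Since projectors are symmetric, every system of order $n$ is orthogonally similar to a direct sum of elements of $\mathcal T_{n_1},\dots,\mathcal T_{n_m}$ with $\sum n_i=n$. We have $\sum n_i^2\le n^2-m(m-1)$. So for fixed $n_1,\dots,n_m$ these sums form a set of dimension at most
$$\frac{\gamma n^2+n}2+3m-\frac{m(m-1)}{12}\le\frac{\gamma n^2+n}2+29 .$$
There are finitely many choices of $n_1,\dots,n_m$. □

For $j=k=2$, Step 4 is a CS decomposition. For larger $j,k$ we have shown that a normal form exists, but we do not claim an efficient way to compute it.

There are also two diagonal reductions.

- With $H=U^T$ and $V=YD^{-1}W^T$ we get $HAV=Q_\theta$, where $\kappa(H)=1$ and $\kappa(V)=\kappa(R)$.
- Run Step 2 with $j=1$, so that $\hat\Theta$ is scalar. With $H=\operatorname{diag}(W^T,I,W^T,I)GU^T$ and $V=Y$ we get $HAV=Q_{\hat\theta}D$, where $\kappa(H)\le e^\omega\le\sqrt2\,\kappa(Q)$ and $\kappa(V)=1$.

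Together with (4) and Proposition 3, this proves the upper bound in Theorem 2a) and the sufficiency in b) and c).

Table 1 lists some values. The upper bound in its last row comes from an SVD of $A_1$ followed by a QR factorization of the second block. The lower bounds are proved in the next section.

| $(\alpha,\beta)$ | $N(\alpha,\beta)$ |
|---|---|
| $(1,0)$ or $(0,1)$ | at most $n+1$ |
| $(1/2,1/2)$ | $n/2+O(1)$ |
| $(1/2,1/3)$ or $(1/3,1/2)$ | $n^2/12+n/2+O(1)$ |
| $(1/3,1/3)$ | $n^2/6+n/2+O(1)$ |
| $(0,0)$ | $n^2/2+O(n)$ |

Table 1: Parameters in the smallest reachable form.

## 3 Lower bound analysis

We allow a backward error, and consider reductions
$$B=H(A+\Delta A)V,\qquad\eta:=\|\Delta A\|\,\|Q\|\,\|R^{-1}\|,\tag{6}$$
where $Q$ and $R$ are the factors of $A$. The plan is to show that $A$ and $B$ have the same orientation up to two nearly sparse orthogonal factors, and that such factors carry few parameters.

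We begin with two lemmas. The first also follows from a more general inequality of Slavov [13, Prop. 35]; we include a direct proof. The second, and its use below, are in the spirit of multiplicative perturbation theory [5].

**Lemma 4** *For $z\ge n$, the set $\mathcal O_z$ of matrices in $O(n)$ with at most $z$ nonzero entries is compact and has dimension at most $(z-n)/2$.*

**Proof.** The set is a finite union of compact sets, one for each pattern of at most $z$ positions. Take a smooth $d$-dimensional manifold of orthogonal matrices supported in one pattern, and a point $Z$ on it. The tangent vectors at $Z$ are the matrices $ZK$, where $K$ runs through a $d$-dimensional space $\mathcal K$ of skew-symmetric matrices.

Let $L=\operatorname{diag}(1,\dots,n)$. For $K,K'\in\mathcal K$ and diagonal $\Gamma$, the matrix $Z(K+K'L+\Gamma)$ is supported in the pattern. Suppose that $K+K'L+\Gamma=0$. Its diagonal gives $\Gamma=0$. For $r\ne s$, its $(r,s)$ and $(s,r)$ entries give
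$$k_{rs}+sk'_{rs}=0=k_{rs}+rk'_{rs}.$$
So $K=K'=0$. Hence $2d+n\le z$. □

**Lemma 5** *Let $A$ have the standard factorization (3), and let $\eta\le1/6$ in (6). Then $B$ is admissible. Let $B=U'Q_{\theta'}W'D'Y'^T$ be any standard factorization. Put*
$$\Lambda_1=(\cosh2\Theta)^{1/2},\quad\Lambda_2=D,\quad\kappa_1=\kappa(H),\quad\kappa_2=\kappa(V),$$
*and define $\Lambda_1',\Lambda_2'$ in the same way from $B$. Then*
$$W=Z_1W'Z_2^T\tag{7}$$
*with $Z_1,Z_2\in O(n)$, and for $i=1,2$ there are $\tau_i>0$ and a matrix $T_i$ with $\|T_i^{\pm1}-I\|\le3\eta$ such that*
$$\tau_i\|\Lambda_iT_iZ_ix\|\le\|\Lambda_i'x\|\le2\kappa_i\tau_i\|\Lambda_iT_iZ_ix\|\qquad\text{for all }x.\tag{8}$$

**Proof.** Absorbing $U$ and $Y$ into $H$, $V$ and $\Delta A$, we may assume that $A=Q_\theta WD$. Then
$$A+\Delta A=(Q_\theta+E)WD,\qquad\|E\|\le\|E\|\,\|Q_\theta\|\le\eta .$$
So $(Q_\theta+E)^T\Sigma(Q_\theta+E)=I+F$ with $\|F\|\le3\eta\le1/2$. The symmetric matrix $T_1=(I+F)^{-1/2}$ satisfies $\|T_1^{\pm1}-I\|\le\|F\|$. Now
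$$B=\big(H(Q_\theta+E)T_1\big)\big(T_1^{-1}WDV\big)$$
is a factorization of type (2) with a nonsingular second factor, so $B$ is admissible. By the uniqueness of (2), there is an orthogonal $Z_1$ with
$$H(Q_\theta+E)T_1Z_1=U'Q_{\theta'},\qquad Z_1^TT_1^{-1}WDV=W'D'Y'^T.$$

We have $\|Q_\theta y\|=\|\Lambda_1y\|\ge\|y\|$. So $\|(Q_\theta+E)y\|$ lies between $(1-\eta)\|\Lambda_1y\|$ and $(1+\eta)\|\Lambda_1y\|$. The first identity therefore gives (8) for $i=1$, with $\tau_1=(1-\eta)/\|H^{-1}\|$.

Put $Z_2=W^TZ_1W'$ and $T_2=W^TT_1^{-1}W$. Then (7) holds, and transposing the second identity gives $V^TDT_2Z_2=Y'D'$. This yields (8) for $i=2$, with $\tau_2=1/\|V^{-1}\|$. □

We record one consequence, dropping the index $i$. Let $\lambda_{(r)}$ and $\lambda'_{(r)}$ be the $r$th largest diagonal entries of $\Lambda$ and $\Lambda'$. Since $\|T^{\pm1}\|\le2$, inequality (8) and the minimax principle give
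$$\tau\lambda_{(r)}/2\le\lambda'_{(r)}\le4\kappa\tau\lambda_{(r)}.\tag{9}$$

Let $X$ have singular values $\sigma_1,\dots,\sigma_n>0$, and let $t\ge1$. Let $m_i$ be the largest number of singular values, counted with multiplicity, in an interval $[s,ts]$ that contains $\sigma_i$. Define
$$\nu(X,t)=\frac12\sum_{i=1}^n(m_i-1).$$
If all ratios of a larger to a smaller singular value exceed $t$, then $\nu(X,t)$ is the number of pairs of equal singular values.

**Theorem 6** *For every condensed form $\mathcal C$ there is a closed set $\mathcal E\subset O(n)$ of measure zero with the following property. For each $W\notin\mathcal E$ there is $c=c(\mathcal C,W)\in(0,1)$ such that, for every admissible $A$ with orientation $W$, every reduction (6) with $B\in\mathcal C$ and $\eta\le c$ satisfies*
$$\dim\mathcal C+\nu\big(Q,\kappa(H)/c\big)+\nu\big(R,\kappa(V)/c\big)\ \ge\ \frac{n(n-1)}2.\tag{10}$$

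**Proof.** The relation "$W'$ is an orientation of $B$" is semialgebraic, since the pairs $(\cosh\theta,\sinh\theta)$ with $\theta\ge0$ form an arc of a hyperbola. Select semialgebraically an orientation for each admissible $B\in\mathcal C$. Let $\mathcal W$ be the closure of the set of selected orientations. It is compact, and $\dim\mathcal W\le\dim\mathcal C$.

Call a pair of integers $z_1,z_2\in[n,n^2]$ *deficient* if
$$\dim\mathcal W+\frac{z_1-n}2+\frac{z_2-n}2<\frac{n(n-1)}2 .$$
Let $\mathcal E$ be the union of the sets of products $\mathcal O_{z_1}\mathcal W\,\mathcal O_{z_2}^T$ over all deficient pairs. By Lemma 4, $\mathcal E$ is compact and has smaller dimension than $O(n)$. So it has measure zero.

Fix $W\notin\mathcal E$. We claim that there is $\delta\in(0,1]$ with the following property: for no deficient pair does $W$ have a representation (7) in which $W'\in\mathcal W$ and each $Z_i$ has at most $z_i$ entries of modulus at least $\delta$. Otherwise let $\delta\to0$, and pass to a subsequence along which the pair is constant and the three factors converge. The limit of $Z_i$ lies in $\mathcal O_{z_i}$, so $W\in\mathcal E$. This proves the claim.

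Put $c=\delta^2/8$, and consider a reduction with $\eta\le c$. Apply Lemma 5 with the selected orientation of $B$. Fix $i\in\{1,2\}$ and drop it from the notation. Write $\lambda_r,\lambda_s'$ for the diagonal entries of $\Lambda,\Lambda'$.

Suppose that $|Z_{rs}|\ge\delta$. Since $3\eta\le\delta/2$, both $(TZ)_{rs}$ and $((TZ)^{-1})_{sr}$ have modulus at least $\delta/2$. Taking $x=e_s$ and $x=(TZ)^{-1}e_r$ in (8) gives
$$\tau\lambda_r\delta/2\le\lambda'_s,\qquad\lambda_s'\delta/2\le2\kappa\tau\lambda_r .$$
Thus $\lambda_r$ lies in the interval
$$J_s=\Big[\frac{\delta\lambda_s'}{4\kappa\tau},\ \frac{2\lambda'_s}{\delta\tau}\Big],$$
whose endpoints have ratio $\kappa/c$. By (9) there is a permutation $\pi$ with $\lambda_{\pi(s)}\in J_s$ for all $s$. So column $s$ of $Z$ has at most $m_{\pi(s)}$ entries of modulus at least $\delta$, where the $m_r$ are those in the definition of $\nu(\Lambda,\kappa/c)$.

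Hence $Z_i$ has at most $z_i:=n+2\nu(\Lambda_i,\kappa_i/c)$ such entries. By the choice of $\delta$, the pair $z_1,z_2$ is not deficient. This implies (10). □

The proof shows slightly more. In (10), $\dim\mathcal C$ may be replaced by the dimension of any semialgebraic subset of $O(n)$ that contains an orientation of each admissible matrix in $\mathcal C$.

As an illustration, let the singular values of $Q$ and of $R$ be nonconstant geometric progressions, as is common for test matrices. For such a matrix $X$ we have $m_i-1\le(n-1)\log t/\log\kappa(X)$. So (10) gives
$$\frac{\log(\kappa(H)/c)}{\log\kappa(Q)}+\frac{\log(\kappa(V)/c)}{\log\kappa(R)}\ \ge\ 1-\frac{2\dim\mathcal C}{n(n-1)} .$$

The staircase comes from clustered singular values. Fix $j,k\ge2$. For $t_1,t_2>1$ let
$$A(W,t_1,t_2)=Q_\theta WD,$$
where $(\cosh2\Theta)^{1/2}$ has the diagonal entries $t_1^{j-1},\dots,t_1,1$ and $D$ has the diagonal entries $t_2^{k-1},\dots,t_2,1$. In each matrix the entries are in nonincreasing order, and their multiplicities, which may be zero, differ by at most one. Put
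$$d_{jk}=\frac{(1-1/j-1/k)n^2+n}{2}-\frac{j+k}8 .$$

**Corollary 7** *Let $\dim\mathcal C<d_{jk}$, and let $W$ and $c$ be as in Theorem 6. For all $t_1,t_2>1$, every reduction (6) of $A(W,t_1,t_2)$ to $\mathcal C$ satisfies*
$$\kappa(H)\ge ct_1\qquad\text{or}\qquad\kappa(V)\ge ct_2\qquad\text{or}\qquad\eta>c.\tag{11}$$

**Proof.** Suppose that all three inequalities fail. The multiplicities $n_1,\dots,n_j$ satisfy $\sum n_i^2\le n^2/j+j/4$. Since $\kappa(H)/c<t_1$,
$$\nu(Q,\kappa(H)/c)=\sum_i\binom{n_i}2\le\frac{n^2}{2j}+\frac j8-\frac n2 .$$
The same holds for $R$ with $k$ in place of $j$. Then (10) gives $\dim\mathcal C\ge d_{jk}$, a contradiction. □

**End of the proof of Theorem 2.** Let $\mathcal C$ be reachable with exponents such that $\alpha(j-1)<1$ and $\beta(k-1)<1$. Then $A(W,t,t)$ has a reduction with $\eta=0$ and
$$\kappa(H)\le Kt^{\alpha(j-1)},\qquad\kappa(V)\le Kt^{\beta(k-1)}.$$
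For large $t$ this violates (11). Hence $\dim\mathcal C\ge d_{jk}$.

Taking $j=\lceil1/\alpha\rceil$ and $k=\lceil1/\beta\rceil$ proves a). Taking $j=k=n$ gives the last row of Table 1.

For b), suppose that $\max\{\alpha,\beta\}<1$ and $\min\{\alpha,\beta\}<1/2$. Then we may take $\{j,k\}=\{2,3\}$. The bidiagonal form has dimension $4n-2$. For $n\ge42$ this is less than $d_{23}=n^2/12+n/2-5/8$, so the form is not reachable.

For c), every admissible matrix with diagonal blocks has the orientation $I_n$. By the remark after Theorem 6, the argument applies with $0$ in place of $\dim\mathcal C$. If $\alpha,\beta<1$ we may take $j=k=2$, and $d_{22}=(n-1)/2>0$. □

A backward error of relative size $\varepsilon$ permits bounds on $\kappa(H)$ and $\kappa(V)$ that do not depend on $A$. The next result gives the best order of their product.

**Corollary 8** *Let $\dim\mathcal C<n^2/12+n/2-5/8$ and $0<\varepsilon<1$. Suppose that every admissible $A$ has a reduction (6) to $\mathcal C$ with*
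$$\|\Delta A\|\le\varepsilon\|A\|,\qquad\kappa(H)\le h,\qquad\kappa(V)\le v .$$
*Then $hv\ge c'\varepsilon^{-1/2}$, where $c'>0$ depends only on $\mathcal C$. For the form with diagonal blocks, $h=\sqrt{2/\varepsilon}$ and $v=1$ suffice.*

**Proof.** Use Corollary 7 with $j=2$, $k=3$, $t_1=2h/c$ and $t_2=2v/c$. The first two alternatives in (11) fail, so
$$c<\eta\le\varepsilon\|Q\|^2\kappa(R)\le\varepsilon t_1^2t_2^2=16\,\varepsilon h^2v^2/c^4 .$$

For the last statement, replace $A_2$ by $(1-\varepsilon)A_2$. The new angles satisfy $\tanh\theta_i\le1-\varepsilon$, so $e^{2\omega}\le2/\varepsilon$. Now apply the second diagonal reduction of Section 2. □

The constant in Theorem 6 comes from compactness and may depend on $n$. This dependence disappears for forms stored in at most $n^2$ bits, whatever the encoding.

**Theorem 9** *There is an absolute constant $c_0>0$ with the following property. Let $n$ be a multiple of 6, let $\{j,k\}=\{2,3\}$, and let $\mathcal C$ have at most $2^{n^2}$ elements. Draw $W$ from the Haar distribution on $O(n)$. With probability at least $1-2^{-n^2}$, (11) holds with $c=c_0$ for all $t_1,t_2>1$ and all reductions (6) of $A(W,t_1,t_2)$ to $\mathcal C$.*

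**Proof.** Szarek [14] showed that, for $m\ge2$ and $0<\rho\le2$, the number of spectral norm balls of radius $\rho$ needed to cover $SO(m)$ lies between $(c_1/\rho)^{m(m-1)/2}$ and $(C_1/\rho)^{m(m-1)/2}$, with absolute constants. By this and the usual packing argument, there is an absolute $C\ge1$ such that, for $\rho\le1$:

- $O(m)$ has a $\rho$-net with at most $(C/\rho)^{m(m-1)/2}$ points;
- a ball of radius $\rho$ in $O(m)$ has Haar measure at most $(C\rho)^{m(m-1)/2}$.

Put $c_0=(456\,C)^{-12}$. For each admissible $B\in\mathcal C$ fix a standard factorization in which $\Theta'$ and $D'$ are nonincreasing. Suppose that (11) fails with $c=c_0$ for some reduction, and apply Lemma 5. As before we drop the index $i$.

Let $r$ be an index with $\lambda_r=t\lambda_{r+1}$, and let $\Pi$ be the projector onto the first $r$ coordinates. For a unit vector $x$ with $\Pi x=0$, (8) and (9) give
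$$\tau\lambda_r\|\Pi TZx\|\le\lambda'_{r+1}\le4\kappa\tau\lambda_{r+1}.$$
Hence $\|\Pi Z(I-\Pi)\|\le4\kappa/t+3\eta\le7c_0$. Since $Z$ is orthogonal, $(I-\Pi)Z\Pi$ has the same norm.

There are at most two such indices $r$. So $Z$ is within $28c_0$ of its block diagonal part, and within $56c_0$ of a block diagonal orthogonal polar factor of that part.

The two block diagonal groups that arise are $O(n/2)^2$ and $O(n/3)^3$. Their dimensions add up to $\ell=5n^2/12-n$. Take $c_0$-nets in them. By (7), $W$ lies within $114c_0$ of one of at most $2^{n^2}(C/c_0)^\ell$ points of $O(n)$. These points do not depend on $t_1,t_2$ or on the reduction. Since $n(n-1)/2-\ell\ge n^2/12$, the probability of this event is at most
$$2^{n^2}(C/c_0)^\ell(114\,Cc_0)^{n(n-1)/2}\le\big(228\,Cc_0^{1/12}\big)^{n^2}=2^{-n^2}.\qquad\square$$

The value of $c_0$ obtained here is very small, and we have not tried to optimize it.

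## 4 Conclusion

For $p,q\ge n$, both blocks of an ILS matrix can be made bidiagonal if the hyperbolic transformation and the change of variables each take on the square root of the condition number of one hyperbolic QR factor. For all fixed exponents in $(0,1)$ we found the size of the smallest reachable form up to an additive constant. In particular, as long as both exponents are below one, lowering either below $1/2$ makes the size quadratic in $n$.

These results concern the conditioning of the transformations. They do not say that a solver using ill-conditioned transformations must be unstable, and Xu's method shows that it need not be. Theorem 6 extends to $q<n$ by appending zero rows, but we have not determined the exact trade-off in that case.
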